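# Few and Small Perturbations Suffice: Optimal Poisoning and Evasion Attacks from Concentration of Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahloujifar, Diochnos and Mahmoody derived two attacks from concentration of measure. Their evasion attack moves a test instance by a small distance. Their poisoning attack replaces $\widetilde O(\sqrt m)$ of the $m$ training examples, with no bound on how far these move. We show that one attack meets both restrictions: over any concentrated instance space, it is enough to move $\widetilde O(\sqrt m)$ examples by a small distance each. For Gaussian data, the number of changes and their size attain their optimal leading constants simultaneously. If the learner ignores the order of its examples, the size tends to zero at the optimal rate $1/\sqrt{\ln m}$.

We also characterize the best attack budget for every distribution and every additive cost, including costs that are not metrics and costs that forbid some moves. Thresholds of additive statistics are always the hardest events to attack, up to a factor $1+o(1)$ in the budget and an additive $O((\ln\ln\frac1{\varepsilon\gamma})^2)$ in the logarithms of the initial error $\varepsilon$ and the failure probability $\gamma$. These losses do not depend on the space, the cost, or $m$.

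## 1 Introduction

A learner receives $m$ instances drawn from a distribution $\mu$, labeled by a concept $c$, and outputs a hypothesis $h$. An *evasion* adversary perturbs a test instance until $h$ misclassifies it. A *poisoning* adversary alters the training set until $h$ has some bad property, such as erring on a chosen instance.

Mahloujifar, Diochnos and Mahmoody [MDM19] proved that either adversary can raise the probability of a bad event from $\varepsilon$ to $1-\gamma$. Their evasion attack needs distance $b_1+b_2$, where the concentration function satisfies $\alpha(b_1)<\varepsilon$ and $\alpha(b_2)\le\gamma$. Their poisoning attack substitutes $\sqrt{m\ln(1/\varepsilon\gamma)}$ correctly labeled examples. These may look nothing like the examples they replace, whereas practical clean-label attacks make slight changes to a few images [SHN+18]. This raises the following question.

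> *How much can an adversary achieve when its changes must be both few and small? More generally, what is the least budget that suffices for a given distribution and a given cost of tampering?*

**Related prior work.** Throughout, let
$$\rho(\varepsilon,\gamma)=\sqrt{2\ln(1/\varepsilon)}+\sqrt{2\ln(1/\gamma)}.$$
With unrestricted substitutions, $\rho(\varepsilon,\gamma)\sqrt m/2$ changes suffice [Mar86, McD89], and this leading constant is optimal. Polynomial-time attacks were found in [MM19, EMM20, EGMM21] for Hamming distance, and in [BEMN25] for Gaussians under Euclidean distance. These results bound the number of changes or their total length. To our knowledge, no earlier attack on general learners bounds both the number of changes and the size of each. For Gaussian measure on $\mathbb R^m$, Keller, Mossel and Sen [KMS12] showed that symmetry improves expansion by a factor $\sqrt{\ln m}$ when *all* coordinates may move.

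**Isoperimetry in product spaces.** Finding the optimal budget is an isoperimetric problem in $\mathcal X^m$. Alon, Boppana and Spencer [ABS98] found its asymptotic exponent for a fixed finite metric space. They asked whether certain additive level sets are exactly extremal, and Yancey [Yan17] showed that they are not. Ahlswede and Zhang [AZ99] and Yu [Yu22] found the exponents at distances linear in $m$, the latter for Polish spaces. Gozlan [Goz09] characterized Gaussian concentration that holds for all $m$ at once. The exponent formulas fix the space and then let $m\to\infty$. In learning, the instance space is typically far larger than the sample, so bounds that are uniform over spaces are needed.

### 1.1 Our Results

Our first result contains the evasion and poisoning bounds above as special cases. (See Theorems 4.1, 4.3 and 4.5.)

**Theorem 1.1 (Informal).** *Suppose a deterministic learner outputs a bad hypothesis with probability $\varepsilon$. An adversary using correct labels can raise this to $1-\gamma$ by moving $k$ examples a distance of at most $r$ each.*

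1. *In any concentrated space, $k=\rho(\varepsilon/2,\gamma/2)\sqrt m/2$ suffices, with $r$ just above the evasion distance for the probabilities $\varepsilon/2m$ and $\gamma/2m$.*
2. *Under Gaussian isoperimetry at scale $\lambda$, as $\varepsilon,\gamma\to0$, one can take $k=(1+o(1))\rho(\varepsilon,\gamma)\sqrt m/2$ and $r=(1+o(1))\lambda\rho(\varepsilon,\gamma)$.*
3. *If in addition the learner ignores the order of its examples, one can take $k=\widetilde O(\sqrt m)\ln(2/\varepsilon\gamma)$ and $r=O(\lambda\ln(2/\varepsilon\gamma)/\sqrt{\ln m})$.*

In a normal Lévy family of dimension $n$, with $\varepsilon,\gamma\ge1/\mathrm{poly}(m)$, Part 1 gives $r=O(\sqrt{\ln m/n})$. An unrestricted substitution typically has length $\Theta(1)$ in this normalization. In Part 2, for Gaussian data and $\ln(1/\varepsilon\gamma)=o(m)$, neither constant can be lowered even if the other restriction is dropped. Part 3 says that, for constant $\varepsilon$ and $\gamma$, poisoning needs asymptotically smaller perturbations than evasion.

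**Optimal budgets for arbitrary costs.** We derive Part 2 from a general result, formalized in Theorem 3.2.

**Theorem 1.2 (Informal).** *For every distribution, every additive cost and every $m$, the budget needed to attack all events is essentially the budget needed to attack the events $\{\sum_i f_i(x_i)\ge a\}$.*

The proof couples two distant sets one coordinate at a time, as Marton did [Mar86]. Duality turns each step into a pair of functions that certify its cost. These functions depend on the earlier coordinates, and the main work is to remove that dependence at a price independent of $m$.

**Limitations.** Like the attacks of [MDM19], ours are offline and information theoretic. We do not claim that the lower-order loss in Theorem 3.2, or the logarithmic factors in $k$ in Part 3, are optimal.

## 2 Preliminaries

### 2.1 Basic Concepts and Notation

Throughout, $(\mathcal X,d)$ is a Polish metric space with a Borel probability measure $\mu$. The letters $C,C_1,c_0$ denote positive absolute constants, which may change between occurrences. We write $\Phi$ for the standard normal distribution function and $\mathsf{HD}$ for Hamming distance.

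**Definition 2.1 (Costs).** A *cost* is a lower semicontinuous function $\omega:\mathcal X^2\to[0,\infty]$. We put $\omega_m(\bar x,\bar y)=\sum_{i=1}^m\omega(x_i,y_i)$. For sets, $\omega_m(\mathcal S,\mathcal E)$ is the infimum over $\bar x\in\mathcal S$ and $\bar y\in\mathcal E$.

### 2.2 Attacks and Their Budgets

For poisoning, let $\mathcal E\subseteq\mathcal X^m$ consist of the samples on which the learner, given correct labels, outputs a bad hypothesis. The adversary replaces $\bar x$ by some $\bar y\in\mathcal E$ and labels $\bar y$ by $c$. For evasion over a product space, $\mathcal E$ is the error region of the classifier. We assume that $\mathcal E$ is Borel.

**Definition 2.2 (Adversarial risk and optimal budget).** For $\varepsilon,\gamma\in(0,1]$, let
$$\mathsf{Risk}_b(\mathcal E)=\mu^m\{\bar x:\exists\,\bar y\in\mathcal E,\ \omega_m(\bar x,\bar y)\le b\},$$
$$\mathsf{Bud}(\varepsilon,\gamma)=\sup\{\omega_m(\mathcal S,\mathcal E):\ \mathcal S,\mathcal E\text{ Borel},\ \mu^m(\mathcal E)\ge\varepsilon,\ \mu^m(\mathcal S)\ge\gamma\}.$$

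The set in the first line is analytic, hence measurable. Take for $\mathcal S$ a Borel subset of its complement that has the same measure as that complement. This shows that
$$b>\mathsf{Bud}(\varepsilon,\gamma)\ \text{ and }\ \mu^m(\mathcal E)\ge\varepsilon\quad\Longrightarrow\quad\mathsf{Risk}_b(\mathcal E)>1-\gamma.\tag{1}$$
If the finite values of $\omega$ are integers, $b\ge\mathsf{Bud}(\varepsilon,\gamma)$ suffices. Conversely, if $b<\mathsf{Bud}(\varepsilon,\gamma)$, the conclusion fails for some $\mathcal E$.

**Definition 2.3 (Few and small perturbations).** Let $\omega^r(x,y)$ be $0$ if $x=y$, be $1$ if $0<d(x,y)\le r$, and be $\infty$ otherwise. We write $\mathsf{Risk}_{k,r}$ for $\mathsf{Risk}_k$ under this cost.

### 2.3 The Concentration Function and Some Bounds

Let $\mathcal U_b=\{x:d(x,\mathcal U)\le b\}$. The concentration function is $\alpha(b)=1-\inf\{\mu(\mathcal U_b):\mu(\mathcal U)\ge1/2\}$. A normal Lévy family satisfies $\alpha_n(b)\le k_1e^{-k_2b^2n}$. The next lemma is the standard argument behind the evasion attack of [MDM19].

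**Lemma 2.4.** *If $\mu(\mathcal U)>\alpha(b_1)$, $\mu(\mathcal U')>\alpha(b_2)$ and $r>b_1+b_2$, then some point of $\mathcal U$ is within distance $r$ of some point of $\mathcal U'$.*

*Proof.* Choose $b>b_1$ and $b'>b_2$ with $b+b'<r$. The $b_1$-expansion of $\mathcal X\setminus\mathcal U_b$ misses $\mathcal U$, so $\mu(\mathcal U_b)>1/2$. Likewise $\mu(\mathcal U'_{b'})>1/2$, and the two expansions meet. ∎

**Definition 2.5 (Gaussian isoperimetry).** The space has *Gaussian isoperimetry at scale $\lambda$* if, for all Borel $\mathcal U$ and $b>0$,
$$\mu\{x:d(x,\mathcal U)<b\}\ge\Phi\big(\Phi^{-1}(\mu(\mathcal U))+b/\lambda\big).$$

This holds for $N(0,\lambda^2I_n)$ in every dimension [Bor75, ST78]. It holds for densities $e^{-V}$ with $\nabla^2V\succeq\lambda^{-2}I$, and for the sphere $\mathbb S^n$ with $\lambda=1/\sqrt{n-1}$ [BL96]. It also passes to images under 1-Lipschitz maps.

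We use two more classical facts.

* **Hoeffding's lemma.** If $h$ takes values in an interval of length $1$, then $\mathbf Ee^{\theta(h-\mathbf Eh)}\le e^{\theta^2/8}$ for all real $\theta$.
* **Kantorovich duality.** Let $P,Q$ be distributions on a finite set and let $\omega$ be finite. There are a coupling $\Gamma$ of $P$ and $Q$ and real functions $f,g$ such that $f(y)-g(x)\le\omega(x,y)$ everywhere, with equality on the support of $\Gamma$.

## 3 Optimal Attacks: Reducing Arbitrary Events to Additive Statistics

In this section we characterize $\mathsf{Bud}$. We begin with the natural way to bound it from below.

**Definition 3.1 (Additive certificates).** An $(\varepsilon,\gamma)$-*certificate* consists of reals $a,b$ and Borel functions $f_i,g_i:\mathcal X\to\mathbb R$ for $i\le m$, each taking finitely many values. We require $f_i(y)-g_i(x)\le\omega(x,y)$ for all $i,x,y$, and
$$\mu^m\Big\{\sum_if_i(y_i)\ge a\Big\}\ge\varepsilon,\qquad\mu^m\Big\{\sum_ig_i(x_i)\le b\Big\}\ge\gamma .$$
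Let $\mathsf{Lin}(\varepsilon,\gamma)$ be the supremum of $a-b$ over all such certificates.

Moving from the second set to the first costs at least $a-b$. Hence $0\le\mathsf{Lin}\le\mathsf{Bud}$.

### 3.1 Additive Certificates Are Nearly Optimal

**Theorem 3.2 (Optimal budget for every cost).** *There is an absolute constant $C$ such that, for all $\mathcal X,\mu,\omega,m$, all $\varepsilon,\gamma\in(0,1]$ and all $\delta\in(0,1/2]$,*
$$\mathsf{Lin}(\varepsilon,\gamma)\le\mathsf{Bud}(\varepsilon,\gamma)\le\frac{\mathsf{Lin}(\kappa\varepsilon,\kappa\gamma)}{1-\delta},\qquad\kappa=\exp\Big(-C\ln^2\frac{2+\ln(1/\varepsilon\gamma)}{\delta}\Big).$$

The bounds in the abstract come from $\delta=1/(2+\ln(1/\varepsilon\gamma))$.

We first prove the lemma that removes adaptivity. A *menu* is a finite family of finitely supported distributions on $\mathbb R^4$, each satisfying
$$\mathbf E\,e^{-Z^{(j)}}\le1\qquad(j=1,\dots,4).\tag{2}$$
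By Jensen's inequality, each coordinate has nonnegative mean. A *plan* is a finite, possibly empty, list of menu items, with repetitions allowed. Its *outcome* is the sum of independent samples from the listed items.

**Lemma 3.3 (Removing adaptivity).** *Let $Z_1,\dots,Z_m$ be adapted to a filtration, with the conditional law of each $Z_i$ given the past belonging to the menu. Suppose $\sum_iZ_i$ always equals a fixed vector $\tau$, and let $M=2+\|\tau\|_1$. Then the outcome $Y$ of some plan satisfies*
$$\Pr[\|Y-\tau\|_\infty\le4]\ge\exp(-C\ln^2M).$$

Grouping adaptive decisions into a few batches is familiar from stochastic knapsack [BGK11, LY13]. Smoothing a supersolution of a Bellman inequality is a device of Krylov [Kry00].

*Proof of Lemma 3.3.* A *strategy* is a finite decision tree that, in each round, runs a plan and observes its outcome.

**Step 1: $O(M^2)$ rounds suffice.** For a menu item $\pi$ and $Z\sim\pi$, define
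$$P\varphi(s)=\mathbf E\varphi(s+Z),\qquad D=P-I,\qquad\sigma=\textstyle\sum_j\mathbf EZ^{(j)}.$$
Let $\|\varphi\|_{C^k}$ be the largest supremum norm of a partial derivative of order at most $k$. The function $\psi(z)=e^{-z}-1+z$ is at least $\frac13\min(z^2,|z|)$. Taylor's theorem therefore gives
$$|\varphi(s+z)-\varphi(s)-\nabla\varphi(s)\cdot z|\le C\|\varphi\|_{C^2}\textstyle\sum_j\psi(z^{(j)}).$$
By (2), $\mathbf E\psi(Z^{(j)})\le\mathbf EZ^{(j)}$. Since $D$ commutes with differentiation, we obtain
$$\|D\varphi\|_\infty\le C\sigma\|\varphi\|_{C^2},\qquad\|D^2\varphi\|_\infty\le C\sigma^2\|\varphi\|_{C^4}.\tag{3}$$

Fix $\beta>0$. For a strategy, let $T$ be its random number of rounds and $\Sigma$ the sum of its outcomes. Define
$$V(s)=\sup_{\text{strategies}}\big(\Pr[\|s+\Sigma-\tau\|_\infty\le1]-\beta\,\mathbf ET\big).$$
There are countably many strategies, so $V$ is Borel. Also $0\le V\le1$, and $V=1$ on $\tau+[-1,1]^4$. A strategy may begin with $n$ copies of $\pi$ and then continue near-optimally. Thus $P^nV\le V+\beta$ for all $n\ge1$.

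Let $U$ be the convolution of $V$ with a fixed smooth probability density supported in $[-1,1]^4$. Then $U(\tau)=1$, $\|U\|_{C^4}\le C$, and $P^nU\le U+\beta$. The identity
$$P^n-I=nD+\sum_{j=0}^{n-1}\sum_{l=0}^{j-1}P^lD^2$$
and (3) give $DU\le\beta/n+C(n-1)\sigma^2$. Choosing $n=\lceil\sqrt\beta/\sigma\rceil$ yields
$$DU\le C_1\sqrt\beta\,\sigma,$$
where we may assume $C_1\ge1$. If $\sigma=0$, this follows directly from (3).

Apply this inequality at each step of the process $Z_1,\dots,Z_m$. The values of $\sigma$ along the process have expected sum $\|\tau\|_1$, so
$$1-U(0)\le C_1\sqrt\beta\,\|\tau\|_1 .$$
Set $\beta=(4C_1M)^{-2}$. Then $U(0)\ge3/4$, so some strategy has value at least $2/3$ at some $s\in[-1,1]^4$. For this strategy $\mathbf ET\le1/(3\beta)$.

Let $N$ be the power of two in $[2/\beta,4/\beta)$. Then $\Pr[T>N]\le1/6$. Stop the strategy after $N$ rounds, padding with empty plans if necessary. Its outcomes $Y_1,\dots,Y_N$ satisfy $\|\sum_lY_l-\tau\|_\infty\le2$ with probability at least $1/2$.

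**Step 2: Rounding.** Outcomes of plans also satisfy (2). By Markov's inequality, with probability at least $3/4$ every coordinate of every $Y_l$ is at least $-\ln(16N)$. If this event and the event from Step 1 both occur, then $\|Y_l\|_\infty\le R:=M+N\ln(16N)$ for all $l$.

Give an outcome the *label* $\bot$ if its norm exceeds $R$. Otherwise its label is the outcome rounded down to $N^{-1}\mathbb Z^4$. A sum involving $\bot$ equals $\bot$. An $N$-round strategy *wins* if its labels sum to a vector within distance $3$ of $\tau$.

Our strategy wins with probability at least $1/4$. For any strategy, a win puts the true sum within distance $4$ of $\tau$. Apart from $\bot$, sums of at most $N$ labels take at most $H=(2N^2(R+1)+1)^4=M^{O(1)}$ values.

**Step 3: Halving.** Split the rounds into $2^j$ consecutive blocks of equal length. A strategy has *level $j$* if each plan depends only on earlier outcomes in its own block. Every strategy has level $0$, and a strategy of level $\log_2N$ amounts to a single plan.

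Suppose a strategy of level $j<\log_2N$ wins with probability $p$. Let $\xi$ be the outcomes in the first halves of all the blocks. Let $\Lambda(\xi)$ be the sum of their labels, and $q(\xi)$ the probability of winning given $\xi$. Some $\Lambda_0\ne\bot$ satisfies
$$\mathbf E\big[q(\xi)\mathbf 1\{\Lambda(\xi)=\Lambda_0\}\big]\ge p/H.$$
Among the possible $\xi$ with $\Lambda(\xi)=\Lambda_0$, let $\xi^*$ maximize $q$.

Now play the first halves as before, and play the second halves as though $\xi^*$ had occurred. This strategy has level $j+1$. Its first halves sum to $\Lambda_0$ with probability $\Pr[\Lambda(\xi)=\Lambda_0]$. Independently, its second halves complete $\Lambda_0$ to a win with probability $q(\xi^*)$. The product of these is at least $p/H$.

After $\log_2N$ repetitions we have a plan that wins with probability at least $\frac14H^{-\log_2N}\ge\exp(-C\ln^2M)$. ∎

*Proof of Theorem 3.2.* Let $\mu^m(\mathcal E)\ge\varepsilon$, $\mu^m(\mathcal S)\ge\gamma$, and $0<t<\omega_m(\mathcal S,\mathcal E)$. It suffices to find a $(\kappa\varepsilon,\kappa\gamma)$-certificate with $a-b=(1-\delta)t$.

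**Reduction to a finite space.** Replace $\mathcal S$ and $\mathcal E$ by compact subsets of at least half their measure. Let $\mathcal X_0$ be a compact set containing all their coordinates. Partition $\mathcal X_0$ into finitely many Borel cells of diameter at most $1/j$, and make $\mathcal X\setminus\mathcal X_0$ one more cell. Give each pair of cells the cost $\min(t,\inf\omega)$, with the infimum taken over that pair. Replace each of the two sets by the tuples of cells that meet it.

For some $j$, the new sets are at cost at least $t$ from each other. Otherwise, for each $j$ there would be $\bar x,\bar y\in\mathcal X_0^m$, coordinatewise within $1/j$ of $\mathcal S$ and $\mathcal E$, with $\omega_m(\bar x,\bar y)<t$. Compactness and lower semicontinuity would then give $\omega_m(\mathcal S,\mathcal E)\le t$.

A certificate on the cells is also a certificate on $\mathcal X$. After adjusting $C$, we may therefore assume that $\mathcal X$ and $\omega$ are finite and that $\omega_m(\mathcal S,\mathcal E)\ge t$.

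**The adaptive process.** A *node* $w$ is a pair of prefixes of equal length less than $m$, having positive probability under $\mu^m(\cdot\mid\mathcal S)$ and $\mu^m(\cdot\mid\mathcal E)$ respectively. Let $P_w,Q_w$ be the conditional laws of the next coordinates. Let $\Gamma_w,f_w,g_w$ be given by Kantorovich duality. Starting from empty prefixes and repeatedly sampling from $\Gamma_w$ produces a pair in $\mathcal S\times\mathcal E$.

Let $t_w$ be the cost between the prefixes of $w$, and put
$$\tilde\omega_w(x,y)=\min\{t,t_w+\omega(x,y)\}-\min\{t,t_w\}\in[0,\omega(x,y)].$$
With $K=12/\delta$, attach to the step $(x,y)\sim\Gamma_w$ the vector
$$Z=\Big(\ln\frac{P_w(x)}{\mu(x)},\ \ln\frac{Q_w(y)}{\mu(y)},\ \frac{K\tilde\omega_w(x,y)}t,\ \frac Km\Big).$$
Here $\mathbf Ee^{-Z^{(1)}}=\mu(\operatorname{supp}P_w)\le1$, and similarly for $Z^{(2)}$. The last two coordinates are nonnegative. So these laws form a menu. By the chain rule, the vectors along every path sum to
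$$\tau=\Big(\ln\frac1{\mu^m(\mathcal S)},\ \ln\frac1{\mu^m(\mathcal E)},\ K,\ K\Big).$$

Lemma 3.3 now gives nodes $w_1,\dots,w_\ell$. For independent $(X_j,Y_j)\sim\Gamma_{w_j}$, the attached vectors sum to within $4$ of $\tau$ on an event $\mathcal G$ of probability $p\ge\exp(-C\ln^2M)$, where $M\le2+\ln(1/\varepsilon\gamma)+2K$. The fourth coordinate shows that $\ell\le(1+4/K)m$. The third shows that $\sum_j\omega(X_j,Y_j)\ge(1-4/K)t$ on $\mathcal G$.

**Returning to $m$ coordinates.** Choose $I\subseteq[\ell]$ uniformly among the sets of size $\min(\ell,m)$. Each index is omitted with probability at most $4/K$. By Markov's inequality, for each outcome the omitted share of the cost exceeds $8/K$ with probability at most $1/2$. Hence there are a fixed $I$ and an event $\mathcal G'\subseteq\mathcal G$, of probability at least $p/2$, on which
$$\sum_{j\in I}\omega(X_j,Y_j)\ge(1-12/K)t=(1-\delta)t.$$

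**The certificate.** Put $F=\sum_{j\in I}f_{w_j}(Y_j)$ and $G=\sum_{j\in I}g_{w_j}(X_j)$. By the equality case of duality, $F-G\ge(1-\delta)t$ on $\mathcal G'$. Let $a$ be a median of $F$ given $\mathcal G'$, and let $b=a-(1-\delta)t$. Then $\mathcal G'\cap\{F\ge a\}$ and $\mathcal G'\cap\{G\le b\}$ each have probability at least $p/4$.

On $\mathcal G$, the density of $(Y_1,\dots,Y_\ell)$ with respect to $\mu^\ell$ is at most $e^4/\mu^m(\mathcal E)$. Therefore
$$\mu^\ell\Big\{\sum_{j\in I}f_{w_j}(y_j)\ge a\Big\}\ge\frac{p}{4e^4}\,\mu^m(\mathcal E).$$
The same argument applies to $G$, $b$ and $\mathcal S$. Keep the functions indexed by $I$, and add zero functions if $|I|<m$. Since $\ln M=O\big(\ln\frac{2+\ln(1/\varepsilon\gamma)}\delta\big)$, this is the required certificate. ∎

### 3.2 Evasion Attacks under $\ell_p$ Distances

**Corollary 3.4.** *Let test instances be drawn from $\mu^n$, and give $\mathcal X^n$ the $\ell_p$ product metric, $1\le p\le\infty$. Suppose every error region $\{\sum_if_i(x_i)\ge a\}$ of measure at least $\kappa\varepsilon$ has adversarial risk above $1-\kappa\gamma$ at radius $r$. Then every classifier with error at least $\varepsilon$ has adversarial risk above $1-\gamma$ at every radius greater than $r(1-\delta)^{-1/p}$.*

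*Proof.* For $p<\infty$, take $\omega=d^p$. The assumption gives $\mathsf{Lin}(\kappa\varepsilon,\kappa\gamma)\le r^p$. For $p=\infty$, let $\omega$ be $0$ where $d\le r$ and $\infty$ elsewhere. The assumption then gives $\mathsf{Lin}(\kappa\varepsilon,\kappa\gamma)=0$. In both cases apply Theorem 3.2 and (1). ∎

## 4 Poisoning Attacks from Concentration of the Instance Space

We now prove the three parts of Theorem 1.1. The cost in this section is $\omega=\omega^r$.

### 4.1 Arbitrary Concentrated Spaces

**Theorem 4.1 (From concentration to few and small perturbations).** *Suppose $\varepsilon'=\varepsilon-m\alpha(b_1)$ and $\gamma'=\gamma-m\alpha(b_2)$ are positive. Let $r>b_1+b_2$ and $k=\rho(\varepsilon',\gamma')\sqrt m/2$. If $\mu^m(\mathcal E)\ge\varepsilon$, then $\mathsf{Risk}_{k,r}(\mathcal E)>1-\gamma$.*

*Proof of Theorem 4.1.* We use induction on the dimension in the manner of [Tal95], discarding a small amount of measure at each step. Fix $A,B>0$, $p>\alpha(b_1)$ with $mp<\varepsilon$, and $q=\alpha(b_2)$. Let $\Delta=\frac1{8A}+\frac1{8B}$. We claim that
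$$t+A\ln(\mu^j(\mathcal E)-jp)+B\ln(\mu^j(\mathcal S)-jq)\le j\Delta\tag{4}$$
for all Borel $\mathcal S,\mathcal E\subseteq\mathcal X^j$ and all real $t\le\omega_j(\mathcal S,\mathcal E)$, whenever both logarithms have positive arguments. For $j=0$ this is trivial.

For $j\ge1$, let $\mathcal E_y$ and $\mathcal S_x$ be the sections at the last coordinate. With $\ln0=-\infty$, put
$$f(y)=A\ln\big(\mu^{j-1}(\mathcal E_y)-(j-1)p\big)_+,$$
$$g(x)=(j-1)\Delta-t-B\ln\big(\mu^{j-1}(\mathcal S_x)-(j-1)q\big)_+.$$
When $\omega(x,y)$ is finite, $\omega_{j-1}(\mathcal S_x,\mathcal E_y)\ge t-\omega(x,y)$. Induction therefore gives $f\le g$, and $f(y)\le g(x)+1$ whenever $d(x,y)\le r$.

Since $f\le0$ and $\mathbf Ee^{f/A}\ge\mu^j(\mathcal E)-(j-1)p>p$, there is a real $a$ with $\mu(f>a)\le p\le\mu(f\ge a)$. No point of $\{g<a-1\}$ is within $r$ of a point of $\{f\ge a\}$. So $\mu(g<a-1)\le q$ by Lemma 2.4.

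Let $h$ be $f$ clipped to $[a-1,a]$. Then $f\le h$ outside a set of measure at most $p$, and $g\ge h$ outside a set of measure at most $q$. Using $e^{f/A}\le1$ and Hoeffding's lemma,
$$\mu^j(\mathcal E)-jp\le\mathbf Ee^{f/A}-p\le\mathbf Ee^{h/A}\le\exp\Big(\frac{\mathbf Eh}A+\frac1{8A^2}\Big).$$
In the same way,
$$\mu^j(\mathcal S)-jq\le\exp\Big(\frac{(j-1)\Delta-t-\mathbf Eh}B+\frac1{8B^2}\Big).$$
Taking logarithms and adding with weights $A$ and $B$ proves (4).

Now take $j=m$, let $p\downarrow\alpha(b_1)$, and use $\inf_{A>0}(AL+\frac m{8A})=\sqrt{mL/2}$. This gives $\mathsf{Bud}(\varepsilon,\gamma)\le k$, and the integer case of (1) applies. ∎

**Remark 4.2 (Special cases and tightness).** For $m=1$, this is the evasion bound of [MDM19], up to the strictness of two inequalities. With the metric $\min(d,1)$ and $b_1=b_2=1$ it gives their poisoning bound, because $\rho(\varepsilon,\gamma)/2\le\sqrt{\ln(1/\varepsilon\gamma)}$.

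In a normal Lévy family it gives $r=O(\sqrt{\ln(2m/\varepsilon\gamma)/n})$, and the term $\ln m$ is necessary. Indeed, for $m\ge3$ take two points of masses $1-1/m$ and $1/m$ at distance $\sqrt{\ln m/n}$. Then $\alpha(b)\le e^{-b^2n}$. The rare point appears in the sample with probability between $0.6$ and $0.8$, and no shorter move can affect this event.

### 4.2 Optimal Constants under Gaussian Isoperimetry

With isoperimetry in place of concentration, the radius no longer grows with $m$.

**Theorem 4.3.** *Assume Gaussian isoperimetry at scale $\lambda$. Let $\varepsilon,\gamma\le1/2$ and $\rho=\rho(\varepsilon,\gamma)$. If $\mu^m(\mathcal E)\ge\varepsilon$, then $\mathsf{Risk}_{k,r}(\mathcal E)>1-\gamma$ for*
$$k=(\rho+C\sqrt\rho)\,\frac{\sqrt m}2,\qquad r=\lambda(\rho+C\sqrt\rho).$$

*Proof of Theorem 4.3.* Rescale so that $\lambda=1$. By Theorem 3.2, we only need to bound certificates.

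**Claim 4.4.** *Let $\varepsilon_0,\gamma_0\in(0,1]$, $\rho_0=\rho(\varepsilon_0/2,\gamma_0/2)$, $s>0$ and $r=\rho_0+s$. Then $\mathsf{Lin}(\varepsilon_0,\gamma_0)\le\sigma\rho_0\sqrt m$, where $\sigma=\frac12+\frac4s$.*

*Proof of Claim 4.4.* Fix a certificate and one of its pairs $(f,g)$. Define the nondecreasing, right-continuous step function $f^*$ by
$$f^*(z)\ge\theta\iff\mu(f\ge\theta)\ge\Phi(-z),$$
and define $g^*$ likewise. For a standard normal $Z$, the variables $f^*(Z)$ and $g^*(Z)$ have the laws of $f$ and $g$. We have $g\ge f$, and $g\ge\theta-1$ on the open $r$-neighborhood of $\{f\ge\theta\}$. Isoperimetry therefore gives
$$g^*(z)\ge\max\{f^*(z),\ f^*(z+r)-1\}.\tag{5}$$

We split $f^*=u+v$ into two nondecreasing step functions by processing its jumps from right to left. Of a jump at $z$, give $u$ as much as possible subject to its jumps in $[z,z+s]$ totaling at most $1$. Give the rest to $v$. Then the jumps of $u$ in any closed interval of length $s$ total at most $1$. Moreover, if $v$ jumps at $z$, the jumps of $u$ in $[z,z+s]$ total exactly $1$. It follows that
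$$g^*(z)\ge u(z)+v(z+\rho_0).\tag{6}$$
Indeed, if $v$ has no jump in $(z,z+\rho_0]$, the right side equals $f^*(z)$. Otherwise $u(z+r)\ge u(z)+1$, so the right side is at most $f^*(z+r)-1$. In both cases (5) applies.

Next, let $\hat u(z)$ be the value of $u$ at the point of $[-s/2,s/2]$ nearest to $z$, and put $\check u=u-\hat u$. Hoeffding's lemma applies to $\hat u$. Also $|\check u(z)|\le2|z|/s$, so symmetrization gives
$$\mathbf Ee^{\theta(\check u(Z)-\mathbf E\check u(Z))}\le\mathbf E\cosh(2\theta\check u(Z))\le e^{\theta^2(4/s)^2/2}.$$
By Hölder's inequality, $\mathbf Ee^{\theta(u(Z)-\mathbf Eu(Z))}\le e^{\theta^2\sigma^2/2}$.

Do this for every $i$, and let $\bar Z\sim N(0,I_m)$. Write $\rho_0=\rho_1+\rho_2$, where $\rho_1=\sqrt{2\ln(2/\varepsilon_0)}$. The sum $U=\sum_iu_i(Z_i)$ satisfies
$$\Pr[U>\mathbf EU+\sigma\rho_1\sqrt m]\le\varepsilon_0/2,\qquad\Pr[U<\mathbf EU-\sigma\rho_2\sqrt m]\le\gamma_0/2.$$
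Put $a'=a-\mathbf EU-\sigma\rho_1\sqrt m$. By the first bound, the set $\{\bar z:\sum_iv_i(z_i)\ge a'\}$ has Gaussian measure at least $\varepsilon_0/2\ge\Phi(-\rho_1)$.

By isoperimetry in $\mathbb R^m$, the point $\bar Z$ is at Euclidean distance less than $\rho_0$ from this set with probability at least $\Phi(\rho_2)\ge1-\gamma_0/4$. In that case monotonicity gives $\sum_iv_i(Z_i+\rho_0)\ge a'$. Together with (6) and the second bound, this shows that
$$\sum_ig_i^*(Z_i)\ge a-\sigma\rho_0\sqrt m$$
with probability greater than $1-\gamma_0$. Hence $b\ge a-\sigma\rho_0\sqrt m$. ∎

Apply Theorem 3.2 with $\delta=1/(2+\ln(1/\varepsilon\gamma))$, so that $\delta=O(\rho^{-2})$ and $\ln(1/\kappa)=O(\ln^2\rho)$. Use the claim with $\varepsilon_0=\kappa\varepsilon$, $\gamma_0=\kappa\gamma$ and $s=\sqrt\rho$. Then $\rho_0=\rho+O(\ln\rho)$, the radius is $\rho+O(\sqrt\rho)$, and
$$\mathsf{Bud}(\varepsilon,\gamma)\le\frac{\sigma\rho_0\sqrt m}{1-\delta}=(\rho+O(\sqrt\rho))\frac{\sqrt m}2.$$
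The theorem follows from (1). ∎

### 4.3 Learners That Ignore the Order of Their Examples

For such learners $\mathcal E$ is *symmetric*, meaning invariant under permutations of the $m$ examples.

**Theorem 4.5 (Vanishing perturbations).** *Assume Gaussian isoperimetry at scale $\lambda$, and let $m$ exceed an absolute constant. If $\mathcal E$ is symmetric and $\mu^m(\mathcal E)\ge\varepsilon$, then $\mathsf{Risk}_{k,r}(\mathcal E)>1-\gamma$ for*
$$k=C\sqrt m\,(\ln m)^{3/2}\ln\frac2{\varepsilon\gamma},\qquad r=\frac{C\lambda}{\sqrt{\ln m}}\ln\frac2{\varepsilon\gamma}.$$

The proof combines a co-area argument, as in [BH97], with a martingale decomposition of the variance, as in [FS07].

*Proof of Theorem 4.5.* Rescale so that $\lambda=1$, and let $0<s\le1/\sqrt{\ln m}$.

**Claim 4.6.** *Let $\varphi:\mathcal X\to[0,1]$ and $u,v\ge0$ be bounded Borel functions such that $\varphi(x')\le\varphi(x)+u(x)+v(x)$ whenever $d(x,x')<s$. Then*
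$$\operatorname{Var}\varphi\le C\Big(\frac{\eta\,\mathbf Eu}s+\frac{\mathbf Ev^2}{s^2}\Big)$$
*holds with $\eta=1$. If $\operatorname{Var}\varphi\le1/(2\sqrt m)$, it also holds with $\eta=1/\sqrt{\ln m}$.*

*Proof of Claim 4.6.* Let $t_0$ be a median of $\varphi$, and let $q_t=\min\{\mu(\varphi>t),\mu(\varphi\le t)\}$. Then
$$J:=\mathbf E(\varphi-t_0)^2=\int_0^12|t-t_0|\,q_t\,dt$$
lies between $\operatorname{Var}\varphi$ and $2\operatorname{Var}\varphi$.

For $q_t>0$, write $q_t=\Phi(-z_t)$. The set $\{\varphi+u+v>t\}$ contains the open $s$-neighborhood of $\{\varphi>t\}$. The Gaussian hazard rate at $z\ge0$ is at least $\max(z,\frac12)$. Isoperimetry thus gives
$$\mu(\varphi\le t<\varphi+u+v)\ge\Phi(-z_t)-\Phi(-z_t-s)\ge\frac{q_t}2\min\{1,\ s\max(z_t,\tfrac12)\}.\tag{7}$$
This is always at least $sq_t/4$. In the second case of the claim, $|t-t_0|>\eta$ implies $q_t\le J/\eta^2\le\ln m/\sqrt m$. Then $z_t\ge c_0/\eta$, and (7) is at least $c_0sq_t/\eta$.

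Let $W$ have derivative $W'(t)=\min(|t-t_0|,\eta)$. In both cases, $W'(t)$ times (7) is at least $c_0s|t-t_0|q_t$ on $[0,1]$. Integrating,
$$c_0sJ\le\mathbf E[W(\varphi+u+v)-W(\varphi)]\le\eta\,\mathbf Eu+\sqrt{J\,\mathbf Ev^2}+\tfrac12\mathbf Ev^2.$$
The claim follows from $\sqrt{J\,\mathbf Ev^2}\le c_0sJ/2+\mathbf Ev^2/(2c_0s)$. ∎

Set $s=C_1(\ln m)^{-3/2}$ and $k_0=C_1\sqrt m/s$, for a large constant $C_1$. For a nonempty compact symmetric set $\mathcal A\subseteq\mathcal X^m$, define
$$F(\bar x)=\min\Big\{1,\ \min_{\bar y\in\mathcal A}\Big[\frac{\mathsf{HD}(\bar x,\bar y)}{k_0}+\frac1{\ln m}\ln\Big(\frac1m\sum_ie^{d(x_i,y_i)/s}\Big)\Big]\Big\}.$$
This function is symmetric, nonnegative, lower semicontinuous, and zero on $\mathcal A$. Every point of $\mathcal A'=\{F<1\}$ reaches $\mathcal A$ by at most $k_0$ changes, each of length at most $2s\ln m$. Let $p'=\mu^m(\mathcal A')$.

Let $F_i^+$ be the supremum of $F$ over moves of $x_i$ by less than $s$. It is also lower semicontinuous, and it equals $F$ outside $\mathcal A'$. For $\bar x\in\mathcal A'$, take a minimizer $\bar y$ and weights $w_i\propto e^{d(x_i,y_i)/s}$ summing to $1$. Keeping the same $\bar y$ after the move shows that
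$$F_i^+(\bar x)-F(\bar x)\le\frac1{k_0}+\frac{2w_i}{\ln m}.$$
So the functions $a_i=(F_i^+-F-1/k_0)_+$ satisfy $\sum_ia_i\le2\cdot\mathbf 1_{\mathcal A'}/\ln m$. By symmetry, $\mathbf Ea_i\le2p'/(m\ln m)$.

Fix $x_{<i}$, and apply Claim 4.6 to the following functions of $x_i$:
$$\varphi=\mathbf E[F\mid x_{\le i}],\qquad u=\mathbf E[a_i\mid x_{\le i}],\qquad v=\Pr[\mathcal A'\mid x_{\le i}]/k_0.$$
Given $x_{<i}$, the centered projections of $F$ onto the $m-i+1$ remaining variables are orthogonal and have equal variance. Hence $\operatorname{Var}\varphi\le1/(4(m-i+1))$. The second case of the claim therefore applies to all but at most $\sqrt m$ indices. Summing the martingale increments gives
$$\operatorname{Var}F\le Cp'\Big[\frac1{s\ln m}\Big(\frac1{\sqrt{\ln m}}+\frac1{\sqrt m}\Big)+\frac m{k_0^2s^2}\Big]\le\frac{p'}{10}$$
once $C_1$ is large enough. On the other hand, $\operatorname{Var}F\ge\mu^m(\mathcal A)(1-p')$. Thus either $p'>1/2$ or $p'\ge5\mu^m(\mathcal A)$.

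Every measurable symmetric set contains a compact symmetric subset of at least half its measure. So $O(\ln(2/\varepsilon))$ such enlargements take $\mathcal E$ beyond measure $1/2$. Likewise, $O(\ln(2/\gamma))$ enlargements do so for any symmetric set $\mathcal S$ of measure at least $\gamma$. The two resulting sets meet. Adding up the numbers and the lengths of the changes, some point of $\mathcal S$ reaches $\mathcal E$ within the stated $k$ and $r$.

The points that cannot reach $\mathcal E$ form a symmetric set, which must therefore have measure less than $\gamma$. ∎

**Remark 4.7 (Optimality).** Let $\mu=N(0,I_n)$.

1. **The count in Theorem 4.3.** The number of examples with positive first coordinate is $\mathrm{Bin}(m,1/2)$, and each change alters it by at most one. Suppose $\varepsilon,\gamma\to0$ and $\ln(1/\varepsilon\gamma)=o(m)$. Its upper $\varepsilon$-quantile and lower $\gamma$-quantile then differ by $(1+o(1))\rho\sqrt m/2$. That many changes are necessary even when $r=\infty$.

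2. **The radius in Theorem 4.3.** Thresholding the first coordinate of the first example forces $r\ge\Phi^{-1}(1-\varepsilon)+\Phi^{-1}(1-\gamma)=(1-o(1))\rho$, even when $k=m$.

3. **The radius in Theorem 4.5.** Let $\gamma=1/2$ and $1/m\le\varepsilon\le1/8$, and choose $\theta$ with $\Phi(-\theta)=2\varepsilon/m$. The symmetric event that some example has first coordinate above $\theta$ has probability at least $\varepsilon$. A successful attack needs $m\Phi(r-\theta)\ge1/2$. The function $\ln\Phi$ is concave, with slope at most $\theta+1=O(\sqrt{\ln m})$ at $-\theta$. Hence $r=\Omega(\ln(1/\varepsilon)/\sqrt{\ln m})$, even when $k=m$.
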